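# An Oblivious Steinitz Lemma for Combinatorial n-Fold ILPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steinitz-based algorithms for combinatorial $n$-fold ILPs fix a balanced order of the $n$ blocks before seeing any vector, and then permute vectors only within blocks. Their analyses lose a factor of $n$ over the Steinitz lemma. We ask whether this loss is necessary, and show that it is not.

For arbitrary block sizes we construct a single balanced order that works in every dimension $d$. Along it, any vectors of Euclidean norm at most 1 can be arranged so that all partial sums lie within $O(\sqrt d)$ of the path traced by the block means. This is optimal even for one block. Up to the constant, it extends the colorful Steinitz lemma to unequal sizes and to all prefixes.

Balance alone does not suffice: the existing algorithms can produce orders that force an error of $\Omega(\sqrt{\log n})$ in the plane. As an application, we shrink the graph that these algorithms search.

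## 1 Introduction

Steinitz [17] proved that vectors of norm at most 1 in $\mathbb R^d$ with sum zero can be ordered so that all partial sums are bounded in terms of $d$ alone. Grinberg and Sevastyanov [9] showed that the bound $d$ holds for every norm. For the Euclidean norm, the optimal order $\sqrt d$ was obtained only recently [15]. Eisenbrand and Weismantel [8] turned the lemma into an algorithm for integer linear programs (ILPs). The columns used by a solution can be ordered to form a walk in a narrow tube, so a shortest path in the tube gives an optimum.

**Combinatorial $n$-fold ILP.** Consider the program
$$
\min\Big\{c^\top x \;\Big|\; \sum_{i\in[n]}T^{(i)}x^{(i)}=b^{(0)},\ \ \mathbf 1^\top x^{(i)}=b_i\ \ (i\in[n]),\ \ x\in\mathbb Z_{\ge0}^{nt}\Big\},\tag{P}
$$
where each $T^{(i)}\in\mathbb Z^{r\times t}$ has entries of absolute value at most $\Delta\ge1$. A solution takes $b_i$ columns, with repetition, from block $i$. A walk that recorded its progress in every block would need $n$ more dimensions.

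Gupta, Jain, Seetharaman and Zehavi [10] and, independently, Rohwedder [16] avoid this cost. They decide in advance, from $b_1,\dots,b_n$ alone, which block supplies each step. They then apply the Steinitz lemma to each block separately and add up the $n$ errors. This suggests the following question.

> Can a balanced order of the blocks be fixed in advance so that the $n$ errors can be made to cancel, whatever the vectors turn out to be?

### 1.1 Background and our contribution

**Our setting.** Let $b_1,\dots,b_n$ be positive integers with sum $q$. A *schedule* is a word $M\in[n]^q$ containing each $i$ exactly $b_i$ times. Let $\mathrm{occ}(i,j)$ count the occurrences of $i$ among its first $j$ letters. The schedule is *$\lambda$-balanced* if there are times $0\le\tau_1\le\dots\le\tau_q\le1$ with
$$|\mathrm{occ}(i,j)-\tau_jb_i|\le\lambda\qquad\text{for all } i,j.$$
Rohwedder's schedule is 1-balanced. Gupta et al. use the related imbalance $\mathrm{occ}(i,j)-jb_i/q$. In a $\lambda$-balanced schedule, its absolute value is at most $\lambda(1+nb_i/q)$.

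An *input* consists of multisets $V_1,\dots,V_n$ of vectors of norm at most 1 in $\mathbb R^d$, where $V_i$ has size $b_i$ and mean $\mu_i$. An *arrangement* along $M$ is a sequence $o_1,\dots,o_q$ that places $V_i$, in some order, at the positions of the letter $i$. Its *drift* is
$$\max_{j\in[q]}\Big\|\sum_{l\le j}o_l-\sum_{i\in[n]}\mathrm{occ}(i,j)\,\mu_i\Big\|.$$

We call the second sum the *mean path*. It is identically zero if each block sums to zero. In a $\lambda$-balanced schedule it stays within $\lambda n$ of the point $\tau_j\sum_ib_i\mu_i$. This is why the algorithms need balance: if the blocks are listed one after another, the mean path can be at distance $\Omega(q)$ from the straight line.

Our main result answers the question affirmatively.

**Theorem 1.** *For all $b_1,\dots,b_n$ there is an explicit $10$-balanced schedule along which every input, in every dimension $d$, has an arrangement of drift $O(\sqrt d)$ in the Euclidean norm. For any other norm, the same schedule allows drift $O(d)$. The implied constants are absolute.*

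Both orders are optimal already for $n=1$. The vertices of a regular simplex give $\Omega(\sqrt d)$, and the $\ell_1$ norm gives $\Omega(d)$ [9]. Treating the blocks separately yields only $O(n\sqrt d)$, even with [15].

The choice of schedule matters. In Section 4 we show that the rules of [10] and [16] can output schedules that force drift $\Omega(\sqrt{\log n})$ in the plane. We also show that no schedule loses more than a polylogarithmic factor in $q$.

In Section 5 we apply Theorem 1 to (P). The graphs in [10] and [16] have $O(n(n+r)\Delta)^r$ and $O(nr\Delta)^r$ vertices per layer, respectively. Ours has $O((n+\sqrt r)\Delta)^r$, and randomization replaces $n$ by $\sqrt{n\log(2rq)}$. The remaining dependence on $n$ comes only from not knowing the block means.

**Related works.** The closest result is the colorful Steinitz lemma of Oertel, Paat and Weismantel [14]. In our terms, it treats equal sizes $b_i=b$ and the round-robin schedule $(1\,2\cdots n)^b$, and it bounds the partial sums only at the ends of rounds. Bárány [3] improved its bound from $40d^5$ to $4d-2$, and [15] also derives a colorful consequence of its Euclidean theorem. We know of no earlier bound independent of $n$ for balanced schedules with arbitrary sizes.

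Other algorithms solve (P) in time $(nr\Delta)^{O(r)}$ [11, 12] or $(r\Delta)^{O(r^2)}$ [7], up to factors polynomial in the input length. They remain preferable when $q$ or $n$ is very large.

**Preliminaries.** We use two vector balancing results.

**Proposition 2** ([15, Theorem 1.1]). *There is an absolute constant $\kappa$ such that the following holds with $\beta(d)=\kappa\sqrt d$. Every finite sequence $x_1,x_2,\dots$ in the Euclidean unit ball of $\mathbb R^d$ has signs $\varepsilon_l\in\{\pm1\}$ with $\|\sum_{l\le j}\varepsilon_lx_l\|_2\le\beta(d)$ for all $j$.*

The only property of $\beta$ that we need is $\beta(Fd)\le F\beta(d)$ for positive integers $F$. One may therefore substitute the classical bound $\beta(d)=2d$ of Bárány and Grinberg [5] and obtain Euclidean drift $O(d)$. In particular, independence of $n$ does not rely on the preprint [15].

**Proposition 3** (Banaszczyk [1]). *Let $\mathcal K$ be a closed convex set of standard Gaussian measure greater than $1/2$. Any finitely many vectors of Euclidean norm at most $1/5$ have a signed sum in $\mathcal K$.*

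**Notation.** From now on $\|\cdot\|$ is the Euclidean norm. Let $p_1,\dots,p_{10}$ be the first ten primes, let $\Pi$ be their product, and put $K=2^{20}\Pi^2$. A positive integer is *smooth* if it has no other prime factor. Our constants are very large, and we do not optimize them.

## 2 Technical Overview

Exchanging two vectors of one block changes the partial sums on an interval. To balance many exchanges we must control two orders at once, that of the left endpoints and that of the right endpoints. Section 4 shows that this is impossible in general. If all the intervals have the same length in time, however, the two orders coincide and Proposition 2 applies. We therefore build the schedule from arithmetic progressions with common periods.

The *track* of size $m$ and phase $\phi\in(0,1)$ is the set
$$Q=\{(k+\phi)/m : k=0,\dots,m-1\}.$$
For $\tau\in[0,1]$, with $\theta$ the fractional part of $m\tau$, we have
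$$|Q\cap[0,\tau]|-m\tau=\mathbf 1[\phi\le\theta]-\theta.\tag{1}$$
The right side is at most 1 in absolute value. So if each block receives at most ten tracks, listing all points by time gives a 10-balanced schedule.

All tracks of one size can be handled together, however many there are. Each distinct size adds an error, which is small if the size has a large smooth divisor. Call $m$ *admissible* if $m=hs$, where $s$ is smooth and $h$ is an integer with $1\le h\le Ks^{1/9}$. Admissible sizes are sparse enough for their errors to have a finite sum. The first lemma shows that they can still represent every block size.

**Lemma 4 (Ten admissible sizes).** *For each $k\ge0$ there is a set $\mathcal M_k$ of at most $K2^k$ admissible integers with the following property. Every integer $b$ with $2^{10k+6}\le b<2^{10k+16}$ is a sum of ten distinct members of $\mathcal M_k$, each at least $2^{10k}/K$.*

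We find the arrangement by successive refinement. A *cell* $C$ is a set of time points of one block, together with equally many vectors of that block. Let $\mu_C$ be the mean of these vectors. A *configuration* partitions all points and all vectors into cells. Its path is
$$\Phi(\tau)=\sum_C|C\cap[0,\tau]|\,\mu_C .$$
When the cells are whole blocks, $\Phi$ is the mean path. When they are single points, $\Phi$ gives the partial sums of an arrangement. The second lemma bounds the effect of one refinement, independently of the number of cells.

**Lemma 5 (Splitting cells into tracks).** *Let $C_1,\dots,C_G$ be cells with at most $u$ points each. Suppose their points are partitioned into tracks of size at least $\ell$, each contained in one cell. Suppose also that each track carries one of $F$ labels, so that*

1. *tracks in the same cell have different labels;*
2. *tracks with the same label have the same size, and their phases are nondecreasing in the index of the cell.*

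*Then the vectors of each cell can be distributed among its tracks so that turning the tracks into cells changes $\Phi(\tau)$ by at most*
$$8F^{5/2}\,\frac{\sqrt u}{\ell}\,\beta(d)\qquad\text{for every }\tau\in[0,1].$$

We use Lemma 5 first to split blocks into tracks, and then to split tracks into smaller tracks until only single points remain.

## 3 Proof of Theorem 1

We prove Lemma 4 in Section 3.1 and Lemma 5 in Section 3.2, and combine them in Section 3.3.

### 3.1 Ten admissible sizes: Proof of Lemma 4

For $a\in[10]$, let $P_a$ be the largest power of $p_a$ not exceeding $2^k$ (possibly 1). Put $P=\prod_aP_a$ and $s_a=P/P_a$. Each $s_a$ is smooth, and
$$2^{10k}/\Pi\le P\le2^{10k},\qquad s_a\ge2^{9k}/\Pi .$$
Define
$$\mathcal M_k=\{hs_a : a\in[10],\ 1\le h\le2^{k+16}\Pi\}.$$
This set has at most $K2^k$ elements. They are admissible because $2^k\le(\Pi s_a)^{1/9}$.

For $a\le9$, the numbers $s_a$ and $P_a$ are coprime. Hence there is an integer $h_a\in[aP_a,(a+1)P_a)$ with $h_as_a\equiv b\pmod{P_a}$. Set
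$$m_a=h_as_a\quad(a\le9),\qquad m_{10}=b-\sum_{a\le9}m_a .$$
We have $aP\le m_a<(a+1)P$ for $a\le9$, and $m_{10}>64P-54P=10P$. So the ten numbers are distinct and at least $P\ge2^{10k}/K$.

Fix $a\le9$. Then $P_a$ divides $b-m_a$, and it divides $m_{a'}$ for every other $a'\le9$. Thus it divides $m_{10}$. Since $P_1,\dots,P_9$ are pairwise coprime, their product $s_{10}$ divides $m_{10}$.

Finally, $m_a/s_a\le b/s_a\le2^{k+16}\Pi$ for all $a\in[10]$. So each $m_a$ lies in $\mathcal M_k$. ∎

### 3.2 Splitting cells into tracks: Proof of Lemma 5

We begin with two standard facts. The first is the classical greedy ordering. The second is a selection statement of the kind studied in [4, 5], which we prove by halving as in [13].

**Claim 5.1.** *Any $u$ vectors of norm at most 1, with mean $\mu$, can be placed on a circle so that $\|\sum_{v\in A}(v-\mu)\|\le2\sqrt u$ for every arc $A$.*

*Proof.* Order the vectors $w=v-\mu$ one at a time. If the current sum is $S$, the remaining vectors sum to $-S$. So one of them has $\langle w,S\rangle\le0$, and we take it next. Every partial sum then has squared norm at most $\sum\|w\|^2\le u$. Since the total is zero, every arc sum is a difference of two partial sums. ∎

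**Claim 5.2.** *Let $X_1,\dots,X_G$ be finite nonempty multisets in $\mathbb R^D$, each with sum zero and with elements of norm at most $\alpha$. There are $x_g\in X_g$ with $\|x_1+\dots+x_g\|\le2\alpha\beta(D)$ for all $g$.*

*Proof.* Form a multiset $Y_g$ of size $2^L$ by going cyclically through $X_g$. Its mean has norm at most $|X_g|\alpha2^{-L}$.

Suppose all the $Y_g$ currently have size $2^l$ with $l\ge1$. Pair up the elements of each, and list the half-differences $(x-x')/2$ of all pairs in order of $g$. Sign this list by Proposition 2. From each pair keep $x$ if the sign is positive, and $x'$ otherwise.

The mean of $Y_g$ changes by $2^{1-l}$ times the sum of its signed half-differences. So each partial sum of the means changes by at most $2^{1-l}\alpha\beta(D)$. After $L$ steps each $Y_g$ is a single element, and the total change is at most $2\alpha\beta(D)$. There are only finitely many selections, so letting $L\to\infty$ removes the initial error. ∎

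We now prove the lemma. Place the vectors of $C_g$ on a circle by Claim 5.1, and fix an order of its tracks. Each starting point on the circle defines a distribution in which the tracks receive consecutive arcs of the required sizes.

For a track $Q$ of $C_g$, let $\delta_Q$ be the mean of its arc minus $\mu_{C_g}$. Then
$$\|\delta_Q\|\le2\sqrt u/\ell,\qquad\sum_{Q\subseteq C_g}|Q|\,\delta_Q=0.\tag{2}$$
Moreover, $\delta_Q$ sums to zero over all starting points, because every vector falls in the arc of $Q$ equally often.

Encode a distribution as a vector in $(\mathbb R^d)^F$. Its component $f$ is $\delta_Q$ if $C_g$ has a track $Q$ with label $f$, and zero otherwise. This is well defined by condition 1, and its norm is at most $\alpha=2\sqrt{Fu}/\ell$.

Let $X_g$ be the multiset of these encodings over all starting points. Claim 5.2 selects $x_g\in X_g$ such that $Z_g=x_1+\dots+x_g$ satisfies
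$$\|Z_g\|\le2\alpha\beta(Fd)\le2\alpha F\beta(d)\qquad(0\le g\le G).$$

Use the selected distributions and fix $\tau$. By (2), the change in $\Phi(\tau)$ is
$$\sum_Q|Q\cap[0,\tau]|\,\delta_Q=\sum_Q\big(|Q\cap[0,\tau]|-|Q|\tau\big)\,\delta_Q .$$
The tracks with label $f$ have a common size, so they have a common value $\theta_f\in[0,1)$ in (1). By condition 2, those of phase at most $\theta_f$ are exactly those in the cells $C_1,\dots,C_{g(f)}$, for some $g(f)\ge0$. The contribution of label $f$ is therefore
$$Z_{g(f)}[f]-\theta_fZ_G[f],$$
which has norm at most $4\alpha F\beta(d)$. Summing over the $F$ labels gives $4\alpha F^2\beta(d)=8F^{5/2}\sqrt u\,\beta(d)/\ell$. ∎

### 3.3 The schedule

**Construction 1.** Choose any phases $\phi_1,\dots,\phi_n\in(0,1)$, for example all equal to $1/2$.

1. (Tracks) If $b_i<64$, block $i$ receives one track of size $b_i$. Otherwise it receives ten tracks, with the sizes given by Lemma 4. All tracks of block $i$ have phase $\phi_i$.
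2. (Order) Sort the $q$ points by time, breaking ties by increasing block index. Let $\tau_j$ be the time of the $j$th point and $M[j]$ its block.

By (1) and its left limit, $M$ is 10-balanced. All track sizes are admissible; for $b_i<64$ take $s=1$. We prove the drift bound for every choice of phases.

**Removing ties.** Replace $\phi_i$ by $\phi_i+\epsilon^{n+1-i}$ for a sufficiently small $\epsilon>0$. Tied points of different blocks separate in order of block index, so $M$ is unchanged. Tied points of one block also separate, because its tracks have distinct sizes. We may thus assume that all $q$ times are distinct.

Fix an input, and start from the configuration whose cells are the blocks.

**From blocks to tracks.** For each $k\ge0$, take the blocks with $2^{10k+6}\le b_i<2^{10k+16}$ and sort them by phase. Label each of their tracks by its size. Condition 1 of Lemma 5 holds because the ten sizes are distinct. Condition 2 holds because all tracks of a block have that block's phase.

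Apply the lemma with $F\le K2^k$, $u=2^{10k+16}$ and $\ell=2^{10k}/K$. The change in $\Phi$ is $O(2^{5k/2}\cdot2^{-5k})\,\beta(d)$. The sum over all $k$ is $O(\beta(d))$. Every cell is now a track of admissible size.

**From tracks to points.** For each admissible $m>1$, fix a factorization $m=hs$ with $s$ smooth and $2\le h\le Ks^{1/9}$. If the definition of admissibility supplies only $h=1$, then $m$ is smooth, and we take $h$ to be one of its prime factors.

A track of size $m$ and phase $\phi$ is the disjoint union of $h$ tracks of size $s$, with phases
$$(f+\phi)/h,\qquad f=0,\dots,h-1 .$$

Process the admissible sizes $m$ from $q$ down to 2. At size $m$, sort all current cells of that size by phase, split each as above, and use $f$ as the label. Lemma 5 applies with $F=h$, $u=hs$ and $\ell=s$. So $\Phi$ changes by at most $8h^3s^{-1/2}\beta(d)$.

The new size $s$ is admissible and smaller than $m$. Hence the process ends with single points. Each pair $(h,s)$ is used at most once, so the total change is at most
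$$8\beta(d)\sum_{s\text{ smooth}}\ \sum_{h\le Ks^{1/9}}\frac{h^3}{\sqrt s}\ \le\ 8K^4\beta(d)\sum_{s\text{ smooth}}s^{-1/18}\ =\ 8K^4\beta(d)\prod_{a=1}^{10}\frac1{1-p_a^{-1/18}} .$$
This is again $O(\beta(d))$.

**The drift.** Initially $\Phi(\tau_j)=\sum_i\mathrm{occ}(i,j)\mu_i$. At the end, $\Phi(\tau_j)$ is the $j$th partial sum of an arrangement along $M$. Its drift is therefore $O(\beta(d))=O(\sqrt d)$.

For another norm $\|\cdot\|_*$, John's theorem gives a Euclidean norm with $\|x\|\le\|x\|_*\le\sqrt d\,\|x\|$. The Euclidean bound then gives drift $O(d)$ in $\|\cdot\|_*$. This proves Theorem 1. ∎

## 4 Dealing with other schedules

Suppose all $b_i$ equal $b$. The greedy rule of [10] then always picks a least-used block, and the rule of [16] makes all blocks due at the same times. Neither specifies how ties are broken. So both can output any concatenation of $b$ permutations of $[n]$, which we call *rounds*. Every such schedule is 1-balanced, yet for fixed $b$ and large $n$ almost all of them fail the conclusion of Theorem 1.

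**Theorem 6.** *Let $b\ge2$ and $L=\lfloor\log_2(n+1)\rfloor$. There are a schedule of $b$ rounds and an input in $\mathbb R^2$ for which every arrangement has drift at least $\sqrt L/(4b)$. For fixed $b$ and independent uniformly random rounds, with probability $1-o(1)$ some input in $\mathbb R^2$ forces drift $\Omega_b(\sqrt{\log n})$.*

*Proof.* We encode a tree of orthogonal steps, of the kind used by Bansal et al. [2], through its preorder and postorder.

Take a complete binary tree with $L$ levels, and let $a=\lfloor b/2\rfloor/\lceil b/2\rceil\in[1/2,1]$. Give each node $w$ a point $z_w\in\mathbb R^2$ and a unit vector $v_w\perp z_w$. The root has the point $0$. The children of $w$ have the points $z_w+v_w$ and $z_w-av_w$.

Node $w$ is a block with $\lfloor b/2\rfloor$ copies of $v_w$ and $\lceil b/2\rceil$ copies of $-av_w$. Any remaining blocks contain only zero vectors. Every block thus sums to zero. The first $b-1$ rounds list the nodes in preorder, and the last round lists them in postorder.

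Consider an arrangement of drift $R$, and let $y_w$ be the vector of block $w$ in the last round. Starting at the root, always move from $w$ to the child whose point is $z_w+y_w$. This gives a path $W$ ending at a leaf $w^*$. Each $y_w$ on the path is orthogonal to the sum of the earlier ones, so
$$\Big\|\sum_{w\in W}y_w\Big\|\ge\sqrt L/2 .$$

Let $A$ be the set of nodes up to and including $w^*$ in preorder. Let $A'$ be the set of nodes strictly before $w^*$ in postorder. Then $A'\subseteq A$ and $A\setminus A'=W$.

The sum $\sum_{A'}y_w$ is the sum of an initial segment of the last round. Since each block sums to zero, $-\sum_Ay_w$ is the sum of $b-1$ initial segments, one from each other round. Every segment sum is a difference of two partial sums, and so has norm at most $2R$. Hence $\sqrt L/2\le2bR$.

For the second statement, give each block an independent uniform point of $[0,1]^b$, and let round $l$ sort the blocks by coordinate $l$. Take the largest complete binary tree with $k\le n^{1/(2b)}$ nodes, and divide the cube into $k^b$ equal subcubes. To a node with preorder index $x$ and postorder index $y$, assign the subcube with index $(x,\dots,x,y)$.

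The probability that one of these $k$ subcubes is empty is at most $k(1-k^{-b})^n\le ke^{-\sqrt n}$. If none is empty, we choose one block from each and repeat the construction above. The tree has $\Omega_b(\log n)$ levels. ∎

A bad schedule still costs only a polylogarithmic factor.

**Theorem 7.** *Let $L=\lceil\log_2q\rceil+1$. Along every schedule, every input has an arrangement of Euclidean drift $O(L(\sqrt d+\sqrt L))$.*

*Proof.* Call $\sum_j\|y_j\|$ the *mass* of a sequence $y\in(\mathbb R^d)^q$. Map $y$ to the list of its sums over the dyadic intervals, which form $L$ levels. A sequence of mass at most $\alpha$ has an image of norm at most $\alpha\sqrt L$. Each partial sum of $y$ is a fixed sum of at most $L$ components of the image.

Let $\mathcal K$ be the convex set on which all $q$ of these sums have norm at most $\sqrt L(\sqrt d+2\sqrt L)$. By Gaussian concentration, its measure is at least $1-qe^{-2L}>1/2$. By Proposition 3, any sequences of mass at most $\alpha$ have a signed sum whose partial sums are all at most $\alpha\gamma$ in norm, where $\gamma=5L(\sqrt d+2\sqrt L)$. The halving argument of Claim 5.2, run with these signs, gives:

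(∗) From finitely many zero-sum multisets of sequences of mass at most $\alpha$, one can select one sequence each so that all partial sums of their total have norm at most $2\alpha\gamma$.

We now use cells made of positions, and let each position hold the mean of its cell. Start with the blocks. For $k=L-1,\dots,1$, split all cells of size $m\in(2^{k-1},2^k]$ as follows.

By Claim 5.1, the vectors of a cell can be divided into parts of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$, with means $\nu+\delta$ and $\nu-\delta$, where $\|\delta\|=O(2^{-k/2})$. The mean of the cell is $\nu$ if $m$ is even, and $\nu+\delta/m$ if $m$ is odd. We assign positions to the two parts in two steps.

1. In each odd cell, choose one position $j$ to hold $\nu+\delta$, and let the others hold $\nu$. On the cell, the change is $(\mathbf 1_j-1/m)\delta$. It has mass at most $2\|\delta\|$ and sums to zero over the choices of $j$.
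2. Pair up the remaining positions of each cell. In each pair, choose which position holds $\nu+\delta$ and which holds $\nu-\delta$. The two possible changes are opposite and have mass $2\|\delta\|$.

Make the choices in each step by (∗). The partial sums change by $O(2^{-k/2}\gamma)$, and all cells now have size at most $2^{k-1}$. Summing over $k$ gives drift $O(\gamma)$. ∎

For fixed $b\ge2$ and $d\ge2$, the drift forced by the worst schedule thus has order between $\sqrt{\log n}$ and $\log^{3/2}n$. We do not determine it. We also leave open whether the number 10 in Theorem 1 can be replaced by 1.

## 5 Applications

### 5.1 The colorful Steinitz lemma at every prefix

Let all $b_i$ equal $b$, and give all blocks the same irrational phase in Construction 1. Tracks of different sizes then never meet. So every occupied time carries exactly one point of each block, and the schedule is round-robin.

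**Corollary 8.** *Along $(1\,2\cdots n)^b$, every input has an arrangement of drift $O(\sqrt d)$ in the Euclidean norm. For any other norm the bound is $O(d)$.*

If all the vectors together sum to zero, the mean path vanishes at the end of every round. Up to the constant, this recovers the bounds of [3, 14]. The same arrangement now also controls the prefixes inside the rounds. By Theorem 6, this would fail if even one round could be ordered arbitrarily.

### 5.2 Combinatorial n-fold ILP

Delete the blocks of (P) with $b_i=0$. A solution $x$ has block means $\mu_i=T^{(i)}x^{(i)}/b_i$. We allow the algorithm to receive guesses $\hat\mu_i\in[-\Delta,\Delta]^r$ and a number $E$ such that, if (P) is feasible, some optimal solution satisfies
$$\sum_{i\in[n]}\|\mu_i-\hat\mu_i\|_\infty\le E\Delta .$$
The choice $\hat\mu_i=0$ and $E=n$ is always valid.

**Theorem 9.** *Up to logarithmic factors, (P) can be solved deterministically with*
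$$O\big((\sqrt r+E)\Delta\big)^r\cdot tq$$
*arithmetic operations. It can be solved with success probability at least $2/3$ using*
$$O\big(\sqrt{r+E\log(2rq)}\;\Delta\big)^r\cdot tq$$
*arithmetic operations, again up to logarithmic factors.*

*Proof.* Compute $M$ and the times $\tau_j$ by Construction 1, and put
$$z_j=\tau_jb^{(0)}+\sum_i(\mathrm{occ}(i,j)-\tau_jb_i)\,\hat\mu_i .$$

We build a layered graph as in [10, 16]. Layer 0 contains only the origin. Layer $j$ contains the integer points within Euclidean distance $\rho$ of $z_j$, for a radius $\rho$ chosen below. With $i=M[j]$, an arc from layer $j-1$ to layer $j$ adds a column of $T^{(i)}$ and has that column's cost. Every path from the origin to $b^{(0)}$ in layer $q$ gives a feasible solution of the same cost. We return a shortest such path, if there is one.

Fix an optimal solution for which the guesses are valid. Since $\sum_ib_i\mu_i=b^{(0)}$, its mean path differs from $z_j$ by
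$$e_j=\sum_i(\mathrm{occ}(i,j)-\tau_jb_i)(\mu_i-\hat\mu_i).$$
Suppose $\|e_j\|_\infty\le W\Delta$ for all $j$. Columns have norm at most $\sqrt r\,\Delta$. By Theorem 1, the solution then appears as a path for a suitable $\rho=O(\sqrt r\,\Delta(\sqrt r+W))$. The algorithm never needs to compute the arrangement.

The number of points in a layer is at most the volume of a ball of radius $\rho+\sqrt r/2$, which is $O((\sqrt r+W)\Delta)^r$. Each point has at most $t$ outgoing arcs. It remains to bound $W$. Balance gives $W=10E$ for any phases, which proves the deterministic bound.

For the randomized bound we use random phases, much as random item orders are used for Knapsack [6]. Choose the $\phi_i$ independently and uniformly from $\{(2l-1)/(2n):l\in[n]\}$. The pair $(\tau_j,M[j])$ always lies in a fixed set of at most $nq$ pairs. Fix one such pair $(\tau,i_0)$.

For $i<i_0$, let $N_i$ count the points of block $i$ in $[0,\tau]$. For $i>i_0$, let it count those in $[0,\tau)$. Whenever $(\tau_j,M[j])=(\tau,i_0)$, we have $\mathrm{occ}(i,j)=N_i$ for all $i\ne i_0$.

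The variables $N_i-\tau b_i$ are independent. By (1), each is at most 10 in absolute value, and its expectation is at most $5/n$ in absolute value. Block $i_0$ contributes at most $20\Delta$ to $\|e_j\|_\infty$. Also, $\|\mu_i-\hat\mu_i\|_\infty\le2\Delta$ for all $i$, so
$$\sum_i\|\mu_i-\hat\mu_i\|_\infty^2\le2E\Delta^2 .$$
Apply Hoeffding's inequality, with a union bound over the $r$ coordinates and the at most $nq\le q^2$ pairs. With probability at least $2/3$, we can take $W=O(1+\sqrt{E\log(2rq)})$. ∎

Without guesses, a tube determined by a fixed schedule and $b^{(0)}$ must have radius $\Omega(n\Delta)$ in the worst case. To see this, let $n$ be even, $r=1$ and all $b_i=1$. Give the first half of the schedule the entry $\Delta$ and the second half $-\Delta$, or the other way round. Both inputs have total zero, but their middle partial sums differ by $n\Delta$.
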